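# The exact price of adaptation in detecting functions from anisotropic Sobolev classes of growing or infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of many or infinitely many variables is observed in Gaussian white noise of intensity $\varepsilon$. We test whether it is zero, assuming that it lies in an anisotropic Sobolev ball with an unknown sequence of smoothness exponents. For one unknown exponent, the price of adaptation is known to be $\log\log\varepsilon^{-1}$. We find the price, with its exact constant, when the number of unknown exponents is unbounded. Near a regularly increasing smoothness sequence it is an explicit sum over the variables. Over the whole scale of increasing sequences it is an explicit multiple of $\log\varepsilon^{-1}\log\log\log\varepsilon^{-1}/\log\log\varepsilon^{-1}$. If the order of the variables is also unknown, the price passes through three regimes as the dimension grows. One test, which depends only on $\varepsilon$, attains all these bounds.

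**AMS subject classifications:** Primary 62G10; secondary 62G20.

**Keywords and phrases:** Adaptive signal detection, Gaussian white noise, anisotropic smoothness, functions of infinitely many variables, randomized rounding.

## 1. Introduction

An optimal test for the presence of a multivariate signal is tuned to the smoothness of the signal in each variable. We ask how much is lost when this information is missing and the number of variables is large or infinite. The observation is
$$X_\varepsilon=f+\varepsilon W,\qquad f\in L_2([0,1]^\infty),\tag{1.1}$$
where $W$ is Gaussian white noise. Let $\{\phi_l\}$ be the tensor product trigonometric basis, indexed by the set $\mathbb Z_0^\infty$ of finitely supported integer sequences. With $\theta_l=(f,\phi_l)$, the model becomes
$$X_{\varepsilon,l}=\theta_l+\varepsilon\xi_l,\qquad l\in\mathbb Z_0^\infty,\tag{1.2}$$
where the $\xi_l$ are independent and standard normal.

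Ingster and Stepanova [4] studied this model for signals of known smoothness $\sigma_j$ in the $j$th variable. They obtained sharp detection asymptotics in fixed dimension. In infinite dimension they showed that the separation rate is $\varepsilon^{4/(4+\sigma^{-1})+o(1)}$ if $\sigma^{-1}=\sum_j\sigma_j^{-1}$ is finite. The corresponding minimax test depends on the whole sequence $(\sigma_j)$.

For one variable, Spokoiny [11] proved that ignorance of the smoothness costs an iterated logarithm. Ingster and Suslina [5, Ch. 7] made this sharp: the usual distinguishability index $u_\varepsilon$ must reach $\sqrt{2H_\varepsilon}$, where $H_\varepsilon=\log\log\varepsilon^{-1}$. Ji and Nussbaum [8] treated an unknown radius of the ball. Tests of independence that adapt to anisotropic smoothness in fixed dimension appear in [1]. The works closest to our setting are [6], on adaptation to the two parameters of a weighted space of functions of infinitely many variables, and [7], on functions of an unknown subset of the variables. In these works the smoothness is described by a bounded number of parameters. To our knowledge, even the order of the price of adaptation was unknown for an unbounded number of smoothness exponents.

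We determine $H_\varepsilon$ up to a factor $1+o(1)$ in three situations.

1. Near a regularly increasing sequence $\sigma$ (Theorem 3.1),
$$H_\varepsilon=\sum_{j:\ M_j\ge j}\log\log M_j,\qquad M_j=\varepsilon^{-4/((4+\sigma^{-1})\sigma_j)}.$$
Here $M_j$ is, roughly, the highest frequency that the minimax test uses in the $j$th variable.
2. Over all increasing sequences in dimension $d$, the price grows with $d$ until $d$ is of order $\log\varepsilon^{-1}/\log\log\varepsilon^{-1}$. It then stays the same up to and including $d=\infty$ (Theorem 3.2).
3. Without an ordering of the variables, the price has two phase transitions in $d$ (Theorem 3.3).

The usual route to an adaptive test is a grid of smoothness parameters whose weights dominate the optimal weights. Here the rounding errors of many variables would add up. We instead round the weights at random, so that they dominate the optimal weights on average and their squared norm increases only to second order. Randomized rounding is an established device in other fields; see [10]. The lower bounds use the truncated second moment method of [5], with new priors on the smoothness sequence.

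Section 2 sets up the problem, Section 3 states the results, and Section 4 contains the proofs.

Limits are taken as $\varepsilon\to0$ unless stated otherwise, and throughout
$$L=\log(1/\varepsilon).$$
We write $A\sim B$ if $A/B\to1$ and $A\gg B$ if $A/B\to\infty$. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell_2$ norm and inner product.

## 2. Statement of the problem

### 2.1. Anisotropic Sobolev balls

Let $\sigma=(\sigma_j)_{j\ge1}$, with $0<\sigma_j\le\infty$ and $\sigma^{-1}=\sum_j\sigma_j^{-1}<\infty$. Following [4], put
$$c_l^2=\sum_j(2\pi|l_j|)^{2\sigma_j},\qquad \mathcal F_\sigma=\Big\{f:\sum_lc_l^2\theta_l^2\le1\Big\},\qquad \mathcal F_\sigma(r)=\{f\in\mathcal F_\sigma:\|f\|_2\ge r\}.$$
The value $\sigma_j=\infty$ means that $f$ does not depend on its $j$th variable. Finite dimensions are included in this way.

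For fixed $0<a<s<\infty$, let
$$\Sigma(a,s)=\{\sigma:\ \max_j\sigma_j^{-1}\ge a,\ \ \sigma^{-1}\le s\}.$$
This is the analogue of a compact interval of smoothness values. For $1\le d\le\infty$, let $\Sigma_d(a,s)$ consist of its elements with $\sigma_j=\infty$ for $j>d$. Let $\Sigma_d^\uparrow(a,s)$ consist of the non-decreasing elements of $\Sigma_d(a,s)$.

### 2.2. Adaptive detection over anisotropic Sobolev balls

For known $\sigma$, the difficulty of testing $f=0$ against $f\in\mathcal F_\sigma(r)$ is measured by
$$u_\varepsilon^2(\sigma,r)=\frac1{2\varepsilon^4}\inf_{f\in\mathcal F_\sigma(r)}\sum_l\theta_l^4 .$$
The separation rate corresponds to $u_\varepsilon(\sigma,r)$ of order one [3, 4, 5]. Rescaling $f$ shows that $u_\varepsilon(\sigma,r)/r^2$ is non-decreasing in $r$. Put
$$r_\varepsilon(\sigma,u)=\inf\{r:u_\varepsilon(\sigma,r)\ge u\}.$$

Suppose now that $\sigma$ is only known to lie in a set $\Sigma$. As in [5, Ch. 7], we pool alternatives of equal individual difficulty:
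$$\mathcal A_\varepsilon(\Sigma,u)=\bigcup_{\sigma\in\Sigma}\mathcal F_\sigma(r_\varepsilon(\sigma,u)).$$
The total error probability of a test $\psi$ and its minimax value are
$$\gamma_\varepsilon(\psi,\Sigma,u)=\mathbf E_0\psi+\sup_{f\in\mathcal A_\varepsilon(\Sigma,u)}\mathbf E_f(1-\psi),\qquad\gamma_\varepsilon(\Sigma,u)=\inf_\psi\gamma_\varepsilon(\psi,\Sigma,u).$$
We call $H_\varepsilon$ the *price of adaptation* over $\Sigma=\Sigma_\varepsilon$, *attained* by $\psi_\varepsilon$, if for every $\delta\in(0,1)$
$$\gamma_\varepsilon\big(\psi_\varepsilon,\Sigma,\sqrt{2(1+\delta)H_\varepsilon}\big)\to0,\qquad\gamma_\varepsilon\big(\Sigma,\sqrt{2(1-\delta)H_\varepsilon}\big)\to1.\tag{2.1}$$

Since $r_\varepsilon(\sigma,u)=r_{\varepsilon\sqrt u}(\sigma,1)$, adaptation has the effect of multiplying the noise level by $(2H_\varepsilon)^{1/4}$. This is the adaptive factor in the sense of [11]. By the monotonicity of $u_\varepsilon(\sigma,r)/r^2$, relation (2.1) also determines the adaptive separation radii up to a factor $1+o(1)$.

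### 2.3. Some general results

For $T>0$ define
$$w_l=(1-c_l^2/T^2)_+,\qquad I_0=\|w\|^2,\qquad I_1=\sum_lw_l,\qquad I_2=I_1-I_0 .$$
When $I_2>0$, put
$$U_\varepsilon(\sigma,T)=\frac{\sqrt{I_0/2}}{\varepsilon^2T^2I_2}.$$
The first lemma is the classical solution of the extremal problem [3, 5].

**Lemma 2.1.** *Let $U_\varepsilon(\sigma,T)=u$ and $r=r_\varepsilon(\sigma,u)$. Every function with $\theta_l^2=\sqrt2\,\varepsilon^2u\,w_l/\|w\|$ belongs to $\mathcal F_\sigma(r)$, and every $f\in\mathcal F_\sigma(r)$ satisfies*
$$\varepsilon^{-2}\sum_lw_l\theta_l^2\ge\sqrt2\,u\|w\|.\tag{2.2}$$

*Proof.* Put $z=1/(T^2I_2)=\sqrt2\,\varepsilon^2u/\|w\|$ and $r_1^2=zI_1$. The functions with $\theta_l^2=zw_l$ lie in $\mathcal F_\sigma(r_1)$. Every $f$ in this set satisfies
$$\sum_l w_l\theta_l^2\ge r_1^2-T^{-2}=zI_0 .$$
By the Cauchy–Schwarz inequality, $\sum\theta_l^4\ge z^2I_0$, with equality for $\theta_l^2=zw_l$. Thus $u_\varepsilon(\sigma,r_1)=u$, and the monotonicity noted above gives $r_1=r$. □

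**Lemma 2.2** (Laurent and Massart [9, Lemma 1]). *If $v$ is finitely supported and $0\le v_l\le1$, then for all $x>0$*
$$\mathbf P\Big(\sum_lv_l(\xi_l^2-1)>2\|v\|\sqrt x+2x\Big)\le e^{-x}.$$

## 3. Main results

In all three theorems, $\psi_\varepsilon$ is the test defined in Section 4.2.3. It depends only on $\varepsilon$.

### 3.1. The price near a given smoothness sequence

For a non-decreasing sequence $\sigma$, put
$$\Lambda_j=\frac{4L}{(4+\sigma^{-1})\sigma_j},\qquad\kappa_\varepsilon(\sigma)=\max\{j:\Lambda_j\ge\log j\},\qquad H_\varepsilon(\sigma)=\sum_{j\le\kappa_\varepsilon(\sigma)}\log\Lambda_j.\tag{3.1}$$
Let $\mathcal O_\eta(\sigma)$ be the set of non-decreasing sequences $\sigma'$ with $e^{-\eta}\sigma_j\le\sigma_j'\le e^\eta\sigma_j$ for all $j$.

**Theorem 3.1.** *Let $\sigma$ be a fixed non-decreasing sequence of finite positive numbers with $\sigma^{-1}<\infty$, and let $\delta\in(0,1)$.*

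*(i) For every $\eta>0$,*
$$\gamma_\varepsilon\big(\mathcal O_\eta(\sigma),\sqrt{2(1-\delta)H_\varepsilon(\sigma)}\big)\to1.$$

*(ii) Assume that*
$$\liminf_{j\to\infty}\sigma_{\lceil tj\rceil}/\sigma_j>1\quad\text{for every }t>1.\tag{3.2}$$
*Then, for all sufficiently small $\eta>0$,*
$$\gamma_\varepsilon\big(\psi_\varepsilon,\mathcal O_\eta(\sigma),\sqrt{2(1+\delta)H_\varepsilon(\sigma)}\big)\to0.$$

**Remark 3.1.** Condition (3.2) holds for power and exponential growth. If $\sigma_j\sim Aj^\mu$ with $\mu>1$, then $\kappa=\kappa_\varepsilon(\sigma)$ satisfies $\Lambda_\kappa\sim\log\kappa$ and $H_\varepsilon(\sigma)=\kappa\log\log\kappa+O(\kappa)$. Hence
$$H_\varepsilon(\sigma)\sim\Big(\frac{4\mu}{A(4+\sigma^{-1})}\cdot\frac L{\log L}\Big)^{1/\mu}\log\log L .$$
If $\sigma_j\sim Aq^j$ with $q>1$, then $H_\varepsilon(\sigma)\sim(\log L)^2/(2\log q)$.

Each fixed $j$ contributes $(1+o(1))\log L$ to (3.1), so $H_\varepsilon(\sigma)\gg\log L$ for every $\sigma$ in the theorem. By part (i), the classical price $\log\log\varepsilon^{-1}$ is therefore insufficient near every such sequence, even when each exponent is known to within one percent.

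### 3.2. The price over the whole scale

Let $d=d_\varepsilon$, and put
$$b_1=\frac{4(s-a)}{4+s},\qquad b_2=\frac{4(s-a)}{(4+a)\log2\pi},\qquad d_1=\min\Big(d,\frac{b_1L}{\log L}\Big),\qquad d_2=\min(d,b_2L).$$

**Theorem 3.2.** *Let $d\to\infty$ or $d=\infty$. The price of adaptation over $\Sigma_d^\uparrow(a,s)$ is*
$$H_\varepsilon=d_1\log(L/d_1),$$
*and it is attained by $\psi_\varepsilon$. In particular, for $d=\infty$,*
$$H_\varepsilon\sim\frac{4(s-a)}{4+s}\cdot\frac{\log\varepsilon^{-1}\,\log\log\log\varepsilon^{-1}}{\log\log\varepsilon^{-1}}.\tag{3.3}$$

**Theorem 3.3.** *Let $d\to\infty$ and $\log\log d=o(L)$. The price of adaptation over $\Sigma_d(a,s)$ is*
$$H_\varepsilon=d_2\log(d/d_2)+\tfrac12(d_1+d_2)\log L,$$
*and it is attained by $\psi_\varepsilon$. Thus*
$$H_\varepsilon\sim\begin{cases}d\log L,&d\le b_1L/\log L,\\[2pt] \tfrac12(d\log L+b_1L),&b_1L/\log L\le d\le b_2L,\\[2pt] b_2L\log(d/\sqrt L),&d\ge b_2L.\end{cases}$$

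**Remark 3.2.** For known $\sigma$, one may assume without loss of generality that the sequence is ordered. For unknown $\sigma$ and $d=\infty$, the assumption matters. Applying Theorem 3.3 with $\log d\sim u^2+L$ gives $\gamma_\varepsilon(\Sigma(a,s),u)\to1$ whenever $u=\varepsilon^{-o(1)}$.

**Remark 3.3.** The combination of logarithms in (3.3) also occurs in the count of unordered factorizations of an integer by Canfield, Erdős and Pomerance [2]. The problems are related, since a box of frequencies with ordered sides is a factorization of its volume. We do not use their result.

## 4. Proofs of Theorems

### 4.1. The weights and the count function

For $\sigma\in\Sigma(a,s)$ and $T=e^\ell>1$, write
$$\lambda_j=\ell/\sigma_j,\qquad m_j=e^{\lambda_j}/(2\pi),\qquad p_j=2\sigma_j,\qquad y_j(x)=|x/m_j|^{p_j}.$$
Then
$$w_l=\Big(1-\sum_jy_j(l_j)\Big)_+.\tag{4.1}$$
We call $y_j$ the *profile* of coordinate $j$. The coordinate is *active* if $m_j>1$. Otherwise $l_j=0$ on the support of $w$. The number $K$ of active coordinates is at most $s\ell$. Let $N$ be the cardinality of the support of $w$, and let $j_1$ be an index minimizing $\sigma_j$.

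The next lemma applies to these profiles and to their modifications below.

**Lemma 4.1.** *Let $w$ be a finitely supported sequence of the form (4.1), built from $K\ge1$ functions $y_j:\mathbb Z\to[0,\infty]$. Suppose that $y_j(x')\le2^{-1/s}y_j(x)$, where $x'$ is $x/2$ rounded towards zero. Then $N\le CK^2\|w\|^2$, where $C=C(s)$.*

*Proof.* Fix $j$. For $l$ in the support, replace $l_j$ by $l_j'$. The weight of the new point is at least $(1-2^{-1/s})y_j(l_j)$, and the map is at most three-to-one. Hence
$$\sum_{l:\,w_l>0}y_j(l_j)^2\le C\|w\|^2 .$$
On the support,
$$1=\Big(w_l+\sum_jy_j(l_j)\Big)^2\le(K+1)\Big(w_l^2+\sum_jy_j(l_j)^2\Big).$$
Sum this over $l$. □

**Lemma 4.2.** *Uniformly in $\sigma\in\Sigma(a,s)$ and $T\ge T_0(a,s)$,*
$$\sum_j(\lambda_j-\log2\pi)_+-C\log\ell\le\log N\le\sum_j\lambda_j,\tag{4.2}$$
$$\log U_\varepsilon^2(\sigma,T)=4L-4\ell-\log N+O(\log\ell).\tag{4.3}$$

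*Proof.* An active coordinate takes at most $2m_j+1\le e^{\lambda_j}$ values on the support. Conversely, the support contains the box given by $|l_j|\le m_j(2K)^{-1/p_j}$ for active $j$. Since $2\lfloor z\rfloor+1\ge z$ for $z\ge0$, these two facts give (4.2).

By Lemma 4.1, $cN/\ell^2\le I_0\le I_1\le N$. For (4.3) it therefore suffices to show that $I_2=\sum w_l(1-w_l)\ge cI_1$. The points with $w_l\le1/2$ contribute at most $2I_2$ to $I_1$.

Group the other points into lines parallel to the $j_1$th axis. Each line contains at most $2m_{j_1}+1$ of them. Since $2/s\le p_{j_1}\le2/a$ and $m_{j_1}\ge T^a/(2\pi)$, the same line contains at least $cm_{j_1}$ points with $y_{j_1}\in[1/8,1/4]$. At these points $w_l(1-w_l)\ge1/32$. Hence $I_1\le CI_2$. □

Let $u\ge1$ and $\log u=o(L)$. By (4.3) and continuity, the equation $U_\varepsilon(\sigma,T)=u$ has a solution $T\ge T_0$ for small $\varepsilon$. Every such solution satisfies, uniformly over $\Sigma(a,s)$,
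$$cL\le\ell\le L+o(L),\qquad 4\ell+\sum_j(\lambda_j-\log2\pi)_+\le4L+o(L).\tag{4.4}$$

We record two consequences of (4.4). Let $I$ be a finite set of indices with $j_1\notin I$, and put $\lambda(I)=\sum_{j\in I}\lambda_j$. Then $\lambda(I)\le(s-a)\ell$ and $(4+a)\ell+\lambda(I)\le4L+o(L)+O(|I|)$. Also $(K-1)\log2\pi\le(s-a)\ell$. It follows that
$$\lambda(I)\le b_1L+o(L)+O(|I|),\qquad K\le b_2L+o(L).\tag{4.5}$$

### 4.2. Upper bounds

#### 4.2.1. Randomized rounding of the weights

Fix $T$ and an integer $k\ge16$, and put
$$\omega=\log\log k,\qquad\Omega=e^{\sqrt{\log k}},\qquad M=k\omega,\qquad D=5\log k,\qquad\tau=e^{-D}.$$
We call $\sigma$ *admissible* if one of the following holds.

- *First kind:* $\sigma$ is non-decreasing, $K\le k\Omega$, and $m_j\le k\Omega^{-8}$ for all active $j>k$. These coordinates $j>k$ are called *minor*.
- *Second kind:* $K\le k$. No coordinate is minor.

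Active coordinates that are not minor are called *major*. There are at most $k$ of them.

The profile of an active coordinate is modified according to its type.

*Type A: $m_j\ge M$.* Round $\lambda_j$ up to a multiple $\tilde\lambda_j$ of $1/M$. Use the profile corresponding to $\tilde\sigma_j=\ell/\tilde\lambda_j$.

*Type B: $m_j<M$ and $p_j\le Dm_j$.* Do the same with multiples of $1/(MD)$.

*Type C: $m_j<M$ and $p_j>Dm_j$.* Let $n=\lceil m_j\rceil-1$ be the *level* of the coordinate. Put $\alpha_j=y_j(n)$ if $y_j(n)\ge\tau$, and $\alpha_j=0$ otherwise. First replace $y_j$ by the step profile equal to
$$0\ \text{ for }|x|<n,\qquad\alpha_j\ \text{ for }|x|=n,\qquad\infty\ \text{ for }|x|>n.\tag{4.6}$$
Then round $\alpha_j$ as follows. Put
$$\rho=\sqrt{n/M}\ \text{ for major }j,\qquad\rho=\Omega^{-2}\sqrt{n/M}\ \text{ for minor }j.$$
The *cells* are $\{0\}$ and the intervals $(e^{-i\rho},e^{-(i-1)\rho}]$, $1\le i\le D/\rho+1$.

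Each major coordinate forms a group by itself. Minor coordinates with a common level and cell are consecutive. Split them into groups of $\lfloor\Omega^2\rfloor$ consecutive indices, with at most one smaller group.

For a group with cell $(\alpha^-,\alpha^+]$, draw one uniform variable $V$ from that cell, independently of the other groups. Replace each $\alpha_j$ in the group by $\tilde\alpha_j=\alpha^+$ if $V<\alpha_j$, and by $\tilde\alpha_j=\alpha^-$ otherwise. Zero values are unchanged. Thus $\mathbf E\tilde\alpha_j=\alpha_j$.

Let $\tilde w$ be the random sequence (4.1) built from the new profiles.

In Lemmas 4.3 and 4.4 we assume that $k\to\infty$ and $k=O(\ell)$. A coordinate of type B then satisfies
$$m_j\ge\frac{2\ell}{\lambda_jD}\ge\frac k{\log^3k}.\tag{4.7}$$
In particular, all minor coordinates are of type C.

**Lemma 4.3.** *Uniformly over admissible $\sigma\in\Sigma(a,s)$,*
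$$\mathbf E\tilde w_l\ge w_l\ \text{ for all }l,\qquad\mathbf E\|\tilde w\|^2\le(1+o(1))\|w\|^2 .$$

*Proof.* The deterministic modifications do not decrease any weight. The first claim therefore follows from Jensen's inequality. For the second, we make the modifications in three stages.

*Stage 1: types A and B.* For $p\ge1/s$, let
$$\varphi(v)=(1-|v|^p)_+^2,\qquad I=\int\varphi\le2,\qquad G_p(z)=\sum_{x\in\mathbb Z}\varphi(x/z).$$
The terms with $|x|\le z/2$ give $G_p(z)\ge cz$. Comparison with the integral gives $|G_p(z)-Iz|\le1$.

The function $-v\varphi'(v)=2p|v|^p(1-|v|^p)_+$ has integral $I$ and maximum $p/2$, and is unimodal on each half-line. Hence $zG_p'(z)\le Iz+p$. Together, these estimates give
$$G_p(e^\Delta z)\le\Big(1+C\Delta+C\,\frac{\min(1,p\Delta)}z\Big)G_p(z),\qquad0\le\Delta\le1.\tag{4.8}$$

Modify one coordinate $j$, with rounding mesh $\Delta$. Fix the other entries of $l$, and let $t=1-\sum_{i\ne j}y_i(l_i)$, computed with their current profiles. If $t\ge\tau$, this line contributes $t^2G_{p_j}(z)$ to the squared norm, where
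$$\log(2\pi z)=\lambda_j\Big(1+\frac{\log t}{2\ell}\Big).$$
Since $D\log M=o(\ell)$, we have $z\ge\frac12\min(m_j,M)$.

The modification multiplies $z$ by at most $e^\Delta$ and does not increase $p_j$. The function $G_p(z)$ is non-decreasing in both arguments. By (4.8), the contribution of the line is thus multiplied by at most $1+C/M$. For type A we use $1/z\le2/M$, and for type B we use $p_j\Delta/z\le2/M$.

By Lemma 4.1, the lines with $t<\tau$ contribute at most a fraction $CK^2\tau^2\le Ck^{-6}$ of the new squared norm. At most $k$ coordinates are modified. This stage therefore multiplies the squared norm by at most $e^{Ck/M}=1+o(1)$.

*Stage 2: step profiles.* For a coordinate of type C and $|x|<n$, we have $y_j(x)\le e^{-p_j/m_j}\le\tau$. Passing to (4.6) in all these coordinates increases each weight by at most $K\tau$. Lemma 4.1 applies to the new profiles. So the norm of the increment is at most $CK^2\tau=o(1)$ times the new norm.

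*Stage 3: random rounding.* Consider one group, of size $g$, level $n$ and cell $(\alpha^-,\alpha^+]$. Fix the entries of $l$ outside the group and their current profiles. Let $t$ be one minus the sum of these profile values.

For $x\in\{-n,\dots,n\}^g$, let $S(x)$ be the sum of the group's profile values before rounding, and let $q(x)$ be the number of entries equal to $\pm n$. Put $F=\sum_x(t-S(x))_+^2$.

Rounding changes $S(x)$ by a centered variable $e(x)$ with $|e(x)|\le2\rho\,q(x)\alpha^-$. Points with $q(x)\alpha^-\ge t$ have weight zero before and after rounding. For the other points, use
$$(z-e)_+^2\le z_+^2-2z_+e+e^2 .$$
The expected increase of $F$ is then at most
$$4\rho^2(\alpha^-)^2\sum_{1\le q\le g,\ q\alpha^-<t}q^2A_q,\qquad A_q=\binom gq2^q(2n-1)^{g-q}.$$

We have $q^2A_q\le2g^2A_{q-1}/n$. Also $(g-1)(e^\rho-1)\le1/2$: a major group has $g=1$, and a minor group has $g\rho\le\Omega^{-4}$. Hence, if $q\alpha^-<t$, every point with $q(x)=q-1$ satisfies
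$$t-S(x)\ge q\alpha^--(q-1)\alpha^+\ge\alpha^-/2 .$$
It follows that $(\alpha^-)^2\sum_qA_{q-1}\le4F$, with the same range of $q$. The expected squared norm is therefore multiplied by at most $1+32g^2\rho^2/n$.

Round the groups one after another. The sum of $g^2\rho^2/n$ over all groups is at most
$$\frac kM+\frac{K\Omega^2}{\Omega^4M}\le\frac1\omega+\frac1\Omega\to0 .$$
This proves the lemma. □

#### 4.2.2. Counting the rounded weights

Give a *label* to each coordinate that is not minor. All inactive coordinates have the same label. For types A and B, the label is the type together with $\tilde\lambda_j$. For type C, it is the level together with the cell. A label leaves at most two possibilities for the rounded profile.

For given $T$ and $k$, the label is a function of $\lambda_j$ whose level sets are intervals. Number these intervals from left to right, and let $i(\lambda)$ be the number of the one containing $\lambda$. Put $\nu(\lambda)=\max(\lambda,\log k)$.

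Define the *cost* of a sequence of the first or second kind, respectively, by
$$Q_1=\sum_{j\le k}\log\nu(\lambda_j),\qquad Q_2=\log\binom{j^*}k+\sum_{j\text{ active}}\log i(\lambda_j).$$
Here $j^*$ is the maximum of $k$ and the active indices. Let $\mathcal W(T,k,Q)$ be the set of all possible values of $\tilde w$, over all admissible sequences of cost at most $Q$. This set is finite, and its definition does not involve $a$ or $s$.

**Lemma 4.4.** *For $m=e^\lambda/(2\pi)>1$,*
$$i(\lambda)\le C\omega^2k\,\nu(\lambda)\min\{1,(m/k)^{1/2}\log^2k\}.\tag{4.9}$$
*Moreover, $\log|\mathcal W(T,k,Q)|\le(1+o(1))Q$ uniformly in $Q\ge k\omega$.*

*Proof.* The number of type C labels with level at most $n_0\le M$ is bounded by
$$\sum_{n\le n_0}\big(D\sqrt{M/n}+2\big)\le CD\sqrt{Mn_0}.$$
By (4.7), the values of $\lambda$ of type B lie in an interval of length $O(\omega)$. They give $O(\omega MD)$ labels, none of which occurs for $m<k/\log^3k$. There are at most $M\lambda+2$ type A labels up to $\lambda$. This proves (4.9).

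To count $\mathcal W$ we use Rankin's method, with $\beta=\omega^{-1/2}$.

*First kind.* By monotonicity, the first $k$ labels are determined by their multiset. By (4.9),
$$\nu(\lambda)\ge\nu_{i(\lambda)},\qquad\text{where }\ \nu_i=\max\{\log k,\ i/(C\omega^2k)\}.$$
We have
$$\sum_{i\ge1}\nu_i^{-1-\beta}\le C\omega^2k\beta^{-1}(\log k)^{-\beta}=Ck\,\omega^{5/2}e^{-\sqrt\omega}=o(k).$$
The number of multisets with $\sum\log\nu_i\le Q$ is therefore at most
$$e^{(1+\beta)Q}\prod_{i\ge1}(1-\nu_i^{-1-\beta})^{-1}=e^{(1+\beta)Q+o(k)}.$$
The random choices for the major coordinates add a factor $2^k$.

Minor coordinates have level at most $k\Omega^{-8}$. The number of their possible pairs (level, cell) is at most $CD\Omega^2\sqrt{Mk\Omega^{-8}}=o(k/\Omega)$. Since $K\le k\Omega$, there are $O(k/\Omega)$ minor groups.

Within a group, $\alpha_j$ is monotone in $j$, so $\tilde\alpha_j$ changes value at most once. The sequence of rounded minor profiles thus consists of $O(k/\Omega)$ constant runs. The length and value of a run can be chosen in $k^{O(1)}$ ways. This gives $e^{o(k)}$ possibilities in total.

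*Second kind.* For given $j^*$, there are at most $2^k\binom{j^*}k$ active sets. Since $\sum_i i^{-1-\beta}\le2/\beta$, the number of outputs is at most
$$e^{(1+\beta)Q}(8/\beta)^k\sum_{j^*\ge k}\binom{j^*}k^{-\beta}.$$
The last sum is $O(k)$, because $\binom{j^*}k\ge(j^*/k)^k$ and $k\beta\ge2$.

In both cases the logarithm of the count is at most $(1+\beta)Q+o(k\omega)$. □

#### 4.2.3. The test

Let $\ell=\log T$ run over the multiples of $L^{-2}$ in $[1,2L]$. Let $k\ge16$ and $Q\ge1$ run over the integers. For nonempty $\mathcal W(T,k,Q)$, put
$$x(T,k,Q)=\log|\mathcal W(T,k,Q)|+2\log(kQ)+4\log L .$$
The test $\psi_\varepsilon$ rejects $f=0$ if, for some $(T,k,Q)$ and some $v\in\mathcal W(T,k,Q)$,
$$t_v:=\sum_lv_l(\varepsilon^{-2}X_{\varepsilon,l}^2-1)>2\|v\|\sqrt{x(T,k,Q)}+2x(T,k,Q).\tag{4.10}$$
Lemma 2.2 and the union bound give $\mathbf E_0\psi_\varepsilon\le C/L$.

**Lemma 4.5.** *Let $\Sigma_\varepsilon\subset\Sigma(a,s)$. Suppose that the integers $k,Q$ and the number $u$ satisfy*
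$$k\to\infty,\quad k=O(L),\quad Q\ge k\omega,\quad Q\gg\log L,\quad\liminf\frac{u^2}{2Q}>1,\quad\log u=o(L).$$
*Suppose that, for small $\varepsilon$, every $\sigma\in\Sigma_\varepsilon$ is admissible with cost at most $Q$ whenever $T$ satisfies (4.4). Then $\gamma_\varepsilon(\psi_\varepsilon,\Sigma_\varepsilon,u)\to0$.*

*Proof.* Take $\sigma\in\Sigma_\varepsilon$ and $f\in\mathcal F_\sigma(r_\varepsilon(\sigma,u))$. Let $w^*$ be the weights at a solution $T^*\ge T_0$ of $U_\varepsilon(\sigma,T^*)=u$. Round $\log T^*$ up to the grid, obtaining $T$ and weights $w$. Then (4.4) still holds, and $0\le w_l-w_l^*\le3L^{-2}$. Lemma 4.1 gives $\|w\|\sim\|w^*\|$.

By (2.2) and Lemma 4.3, with expectation over the rounding,
$$\mathbf E\,\varepsilon^{-2}\sum_l\tilde w_l\theta_l^2\ge\sqrt2\,u\|w^*\|\ge(1-o(1))\sqrt2\,u\,\mathbf E\|\tilde w\|.$$
Hence some realization $v\in\mathcal W(T,k,Q)$, which may depend on $f$, satisfies
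$$\mathbf E_ft_v\ge(1-o(1))\sqrt2\,u\|v\| .$$

Coordinate $j_1$ is of type A, so the points on its axis give $\|v\|^2\ge cT^a\gg Q$. By Lemma 4.4, the threshold in (4.10) is at most $(2+o(1))\|v\|\sqrt Q\le(1-c)\mathbf E_ft_v$. Finally,
$$\operatorname{Var}_ft_v\le2\|v\|^2+4\mathbf E_ft_v=o\big((\mathbf E_ft_v)^2\big).$$
All the estimates are uniform in $\sigma$ and $f$, and Chebyshev's inequality completes the proof. □

#### 4.2.4. Proofs of the upper bounds in Theorems 3.1–3.3

In each case let $H$ be the claimed price. We apply Lemma 4.5 with $u^2=2(1+\delta)H$ and $Q=\lceil(1+\delta/2)H\rceil$. The relations $H\gg\log L$ and $\log H=o(L)$ hold in all three cases. It remains to choose $k$ and bound the cost. For sequences of the first kind, $Q\ge k\omega$ follows from $Q\ge Q_1$.

*Theorem 3.1(ii).* Put $t=1+\delta/4$. By (3.2), if $\eta$ is small, then $\sigma_{\lceil tj\rceil}\ge e^{4\eta}\sigma_j$ for all large $j$. Let $\kappa=\kappa_\varepsilon(\sigma)$ and $k=\lceil t(\kappa+1)\rceil$. Then $k\to\infty$. Also $k=O(L)$, since $\kappa\log\kappa\le\sum_j\Lambda_j\le4L$.

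Let $\sigma'\in\mathcal O_\eta(\sigma)\subset\Sigma(e^{-\eta}/\sigma_1,e^\eta\sigma^{-1})$ and $\lambda_j=\ell/\sigma_j'$. By dominated convergence,
$$\sum_j(\lambda_j-\log2\pi)_+\ge(e^{-\eta}\sigma^{-1}-o(1))\ell$$
uniformly in $\sigma'$. Thus (4.4) gives $\lambda_j\le e^{3\eta}\Lambda_j$ for all $j$ when $\varepsilon$ is small.

Since $\Lambda_{\kappa+1}<\log k$, we have $e^{3\eta}\Lambda_k\le e^{-\eta}\log k$. Hence $m_j\le k\Omega^{-8}$ for $j>k$. Each doubling of $j\ge k$ divides $\Lambda_j$ by at least $e^{4\eta}$, so $K\le k(\log k)^C\le k\Omega$. Therefore $\sigma'$ is of the first kind.

We have $\nu(\lambda_j)\le C\Lambda_j$ for $j\le\kappa$, and $\nu(\lambda_j)\le C\log\kappa$ for $\kappa<j\le k$. As $H\ge\kappa\log\log\kappa$,
$$Q_1\le H+(k-\kappa)\log\log\kappa+O(\kappa)\le(t+o(1))H\le Q .$$

*Theorem 3.2.* Take $k=\min(d,\lceil(1+\delta/4)b_1L/\log L\rceil)$. If $k=d$, there are no minor coordinates. Otherwise $K\le s\ell\le Ck\log k$, and (4.5) with $I=\{2,\dots,k+1\}$ gives
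$$\lambda_{k+1}\le\frac{\lambda(I)}k\le\frac{1+o(1)}{1+\delta/4}\log k .$$
In both cases $\sigma$ is of the first kind. By concavity,
$$Q_1\le k\log(s\ell/k+\log k)\le k\log(CL/k)\le(1+\delta/4+o(1))H.\tag{4.11}$$

*Theorem 3.3.* Take $k=\min(d,\lceil(1+\delta/4)b_2L\rceil)$. By (4.5), $\sigma$ is of the second kind. Also $H\ge\frac12d_2\log L\gg k\omega$. By (4.9),
$$\log i(\lambda_j)\le\tfrac12\log k+\tfrac12\min(\log k,\lambda_j)+\log\nu(\lambda_j)+O(\omega).$$
As in (4.11), the sum of $\log\nu(\lambda_j)$ over active $j$ is at most $k\log(s\ell/k+\log k)$.

If $d\le b_1L/\log L$, then $k=d$ and
$$Q_2\le k\log k+k\log(CL/k)+O(k\omega)\sim d\log L=H .$$
Otherwise $k\log(s\ell/k+\log k)=O(k\omega)$. Apply (4.5) to the active indices other than $j_1$. This gives
$$Q_2\le k\log(d/k)+\tfrac12k\log L+\tfrac12b_1L+o(k\log L)\le(1+\delta/4+o(1))H .$$
The three upper bounds are proved. □

### 4.3. Lower bounds

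#### 4.3.1. Auxiliary results

Write $\operatorname{cor}(w,w')=\langle w,w'\rangle/(\|w\|\|w'\|)$.

**Lemma 4.6.** *Let $\Sigma_\varepsilon\subset\Sigma(a,s)$, $H\to\infty$, $\log H=o(L)$ and $u^2=2(1-\delta)H$. Let $(\sigma,T)$ be a random pair with $\sigma\in\Sigma_\varepsilon$, $T\ge T_0$ and $U_\varepsilon(\sigma,T)=u$. Let $w,w'$ be the weights of two independent copies of this pair. If*
$$\limsup\ \mathbf E\exp\big(\min\{2H\operatorname{cor}(w,w'),\,(1-\delta^2)H\}\big)\le1,\tag{4.12}$$
*then $\gamma_\varepsilon(\Sigma_\varepsilon,u)\to1$.*

*Proof.* Given $(\sigma,T)$, put $\mu_l^2=\sqrt2\,uw_l/\|w\|$. Let $\theta_l=\pm\varepsilon\mu_l$, with independent symmetric signs. By Lemma 2.1, this prior is supported on the alternative. Its likelihood ratio is
$$\mathcal R_w=\prod_le^{-\mu_l^2/2}\cosh(\mu_lX_{\varepsilon,l}/\varepsilon).$$
We have $\sum\mu_l^4=2u^2$. Also $\max_l\mu_l\to0$ uniformly, because $\|w\|^2\ge cT^a\ge\varepsilon^{-c}$.

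Under this mixture, the terms of $\log\mathcal R_w$ are independent. The expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$ shows that their means are $\mu_l^4/4+O(\mu_l^6)$. Their variances are $O(\mu_l^4)$, since $0\le\log\cosh x\le x^2/2$. So $\log\mathcal R_w$ has mean $(1+o(1))u^2/2$ and variance $O(u^2)$.

Put
$$\tilde{\mathcal R}_w=\mathcal R_w\,\mathbb I\{\log\mathcal R_w\le(1+\delta)u^2/2\}.$$
Chebyshev's inequality gives $\mathbf E_0\tilde{\mathcal R}_w\to1$ uniformly.

The truncation gives $\mathbf E_0\tilde{\mathcal R}_w\tilde{\mathcal R}_{w'}\le e^{(1-\delta^2)H}$. The same expectation is also at most
$$\mathbf E_0\mathcal R_w\mathcal R_{w'}=\prod_l\cosh(\mu_l\mu_l')\le e^{u^2\operatorname{cor}(w,w')}.$$
By (4.12), the average of $\tilde{\mathcal R}_w$ over $w$ tends to $1$ in $L_2(\mathbf P_0)$. The average of $\mathcal R_w-\tilde{\mathcal R}_w$ tends to $0$ in $L_1(\mathbf P_0)$. Hence the total variation distance between $\mathbf P_0$ and the full mixture tends to zero. □

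Fix $\zeta\in(0,1)$. For $Z\ge0$ and $m=e^Z/(2\pi)$, define
$$[Z]=Z\ \text{ if }m<1,\qquad[Z]=\log\big(2\pi\max\{m,\lfloor m\rfloor+\zeta\}\big)\ \text{ if }m\ge1 .$$
This map is non-decreasing and does not change $\lfloor m\rfloor$. It satisfies $0\le[Z]-Z\le\zeta\min(1,Z)$. If $\lambda_j=[Z_j]$, then either $m_j<1$ or the fractional part of $m_j$ is at least $\zeta$.

Let $B_j=\{-\lfloor m_j\rfloor,\dots,\lfloor m_j\rfloor\}$. For $\lambda_j=[Z_j]$,
$$\log|B_j|=Z_j-\log\pi+O(e^{-Z_j}).\tag{4.13}$$

**Lemma 4.7.** *Let $\sigma^{-1}\le s$, let $j$ be active, and let $X_j$ be uniform on $B_j$. For $0<t\le1$ we have $\mathbf P(y_j(X_j)\le t)\ge t^{1/p_j}/3$. If the fractional part of $m_j$ is at least $\zeta$, then*
$$\mathbf P(y_j(X_j)\le t)\ge t^{q_j},\qquad q_j=\frac3{\zeta\sigma_j}.\tag{4.14}$$
*If this condition holds for all active $j$, then $\|w\|^2\ge c(s,\zeta)\prod_j|B_j|$.*

*Proof.* Let $F(v)=\mathbf P(|X_j|\le m_jv)$ for $0\le v\le1$. Since $2\lfloor m_jv\rfloor+1\ge m_jv$ and $|B_j|\le3m_j$, we have $F(v)\ge v/3$. This is the first claim.

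If the fractional part of $m_j$ is at least $\zeta$, the interval $(m_jv,m_j]$ contains at most $m_j(1-v)/\zeta$ integers. Hence $F(v)\ge1-2(1-v)/\zeta$. For $1-v\le\zeta/4$, this gives $F(v)\ge e^{-4(1-v)/\zeta}\ge v^{6/\zeta}$. For $1-v>\zeta/4$, we have $v^{6/\zeta}\le ve^{-5/4}\le v/3\le F(v)$. This proves (4.14).

Take the $X_j$ independent, and let $q=\sum q_j\le3s/\zeta$, with the sum over active $j$. Stochastic domination and Dirichlet's integral give
$$\frac{\|w\|^2}{\prod_j|B_j|}=\mathbf E\Big(1-\sum_jy_j(X_j)\Big)_+^2\ge\frac{2\prod_j\Gamma(1+q_j)}{\Gamma(3+q)}\ge\frac{2e^{-q}}{\Gamma(3+q)} .$$
The last step uses $\Gamma(1+x)\ge e^{-x}$ for $x\ge0$. □

#### 4.3.2. Proofs of the lower bounds in Theorems 3.1 and 3.2

Both follow from the next lemma, in which the center $\sigma$ may depend on $\varepsilon$. We use the notation (3.1).

**Lemma 4.8.** *Let $\sigma\in\Sigma_\infty^\uparrow(a,s)$ satisfy $\kappa_\varepsilon(\sigma)\to\infty$ and $\sum_j\min(\Lambda_j,1)=o(L)$. Then, for all $\eta>0$ and $\delta\in(0,1)$,*
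$$\gamma_\varepsilon\big(\mathcal O_\eta(\sigma),\sqrt{2(1-\delta)H_\varepsilon(\sigma)}\big)\to1 .$$

*Proof.* Write $k=\kappa_\varepsilon(\sigma)$, $H=H_\varepsilon(\sigma)\le4L$, $u^2=2(1-\delta)H$ and $\ell_0=4L/(4+\sigma^{-1})$. Fix a small $\zeta>0$, and put $b=\lceil40/\zeta\rceil$ and $k'=\lfloor k/b\rfloor$.

*The prior.* Take independent variables $Y_j$, $j\le k$, uniform on $[\Lambda_j,(1+\zeta)\Lambda_j]$, and $V_i$, $i\le k'$, uniform on $[0,\zeta\log k]$. Let $Y^*$ and $V^*$ be their decreasing rearrangements, with $V_i^*=0$ for $i>k'$. Put
$$Z_j=Y_j^*+V^*_{\lceil j/b\rceil}\ \ (j\le k),\qquad Z_j=\Lambda_j\ \ (j>k),\qquad\lambda_j=[Z_j].$$
The sequence $(\lambda_j)$ is non-increasing, and $\Lambda_j\le\lambda_j\le(1+3\zeta)\Lambda_j$.

For $|\ell/\ell_0-1|\le s\zeta$, set $\sigma_j'=\ell/\lambda_j$. If $\zeta$ is small, then $\sigma'\in\mathcal O_\eta(\sigma)\subset\Sigma(ae^{-\eta},se^\eta)$. By (4.2) and the assumption on $\Lambda$,
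$$(\sigma^{-1}-o(1))\ell_0\le\log N\le(1+3\zeta)\sigma^{-1}\ell_0 .$$
By (4.3), $\log U_\varepsilon^2(\sigma',e^\ell)$ exceeds $cL$ at the left end of the interval for $\ell$ and is negative at the right end. Choose the smallest $\ell$ in the interval for which $U_\varepsilon(\sigma',e^\ell)=u$. This defines the random pair in Lemma 4.6.

*Correlations.* For two independent copies, put $\mathcal D=\sum_{j\le k}|Z_j-Z_j'|$. The weights are at most one and are supported on $\prod_jB_j$. The sets $B_j$ with $j>k$ are not random, and $e^{Z_j}\ge k$ for $j\le k$. Lemma 4.7 and (4.13) give
$$\operatorname{cor}(w,w')\le C\prod_{j\le k}\frac{|B_j\cap B_j'|}{\sqrt{|B_j||B_j'|}}\le Ce^{-\mathcal D/2}.\tag{4.15}$$

*Small-ball probabilities.* The density of $Y^*$ is at most $k!\,\zeta^{-k}e^{-H}$. An $\ell_1$ ball of radius $R$ in $\mathbb R^k$ has volume $(2R)^k/k!$. Conditioning on $V$ and $Z'$, we obtain
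$$\mathbf P(\mathcal D\le R)\le(2R/\zeta)^ke^{-H}.\tag{4.16}$$

Now condition on $Y$ and $Z'$ instead. The triangle inequality within blocks gives $\mathcal D\ge b\sum_{i\le k'}|V_i^*-z_i|$ for some fixed numbers $z_i$. The same volume argument yields
$$\mathbf P(\mathcal D\le4\log k)\le\big(8/(b\zeta)\big)^{k'}\le5^{-k'}.\tag{4.17}$$

*Verification of (4.12).* Let $\bar\Lambda=e^{H/k}\ge\log k$ and $R_0=\bar\Lambda^{\delta^2/2}$. Split the expectation into three parts.

If $\mathcal D\le R_0$, use the second term of the minimum. By (4.16), the contribution is at most $(2/\zeta)^ke^{-\delta^2H/2}$. This tends to zero because $H/k\to\infty$.

If $R_0<\mathcal D\le4\log k$, then (4.15) gives
$$2H\operatorname{cor}(w,w')\le Ck(\log\bar\Lambda)e^{-R_0/2}=o(k).$$
By (4.17), the contribution tends to zero.

If $\mathcal D>\max(R_0,4\log k)$, then $e^{-\mathcal D/2}\le k^{-1}e^{-R_0/4}$. Hence
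$$2H\operatorname{cor}(w,w')\le C(\log\bar\Lambda)e^{-R_0/4}\to0,$$
and the contribution is at most $1+o(1)$. Lemma 4.6 now applies. □

For a fixed $\sigma$ with finite entries, $\kappa_\varepsilon(\sigma)\to\infty$, and the second assumption of Lemma 4.8 follows by dominated convergence. This proves Theorem 3.1(i).

For Theorem 3.2, choose $a<a'<s'<s$, and put
$$b'=\frac{4(s'-a')}{4+s'},\qquad k=\lfloor\min(d,b'L/\log L)\rfloor .$$
Define the center by $\sigma_1^{-1}=a'$, $\sigma_j^{-1}=(s'-a')/(k-1)$ for $2\le j\le k$, and $\sigma_j=\infty$ for $j>k$.

For small $\varepsilon$, this sequence is non-decreasing and satisfies
$$\kappa_\varepsilon(\sigma)=k=o(L),\qquad H_\varepsilon(\sigma)\ge k\log(b'L/k).$$
For a small fixed $\eta$, we have $\mathcal O_\eta(\sigma)\subset\Sigma_d^\uparrow(a,s)$. Apply Lemma 4.8 and take $b'$ arbitrarily close to $b_1$. This completes the proof of Theorem 3.2. □

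#### 4.3.3. Proof of the lower bound in Theorem 3.3

Write the claimed price as
$$H=d_2\log(d/d_2)+d_1\log L+\tfrac12(d_2-d_1)\log L .$$
Let $u^2=2(1-\delta)H$, and fix $0<\zeta<\delta^2/5$. By passing to subsequences, it suffices to treat two cases.

(a) $d_2=o(L)$. Then $d=d_2$. Put $k_1=\lfloor(1-3\zeta)d_1\rfloor$ and $\ell_1=4L/(4+s)$.

(b) $d_2\ge cL$. Then $d_1\log L=o(H)$. Put $k_1=0$ and $\ell_1=(4-2\zeta)L/(4+a)$.

In both cases put $k_2=\lfloor(1-3\zeta)(d_2-d_1)\rfloor$, and replace it by $0$ if it is less than $\zeta d_2$. Note that $k_2>0$ implies $k_2\ge cL/\log L$.

*The prior.* Let $\Lambda=b_1L/d_1\ge\log L$, and let $A$ be a large constant. Make the following independent choices.

- For $2\le j\le k_1+1$, draw $Z_j$ uniformly from $[\Lambda,(1+\zeta)\Lambda]$ and put $\lambda_j=[Z_j]$. The sum of these $\lambda_j$ is at most $(1-\zeta)b_1L$.
- Draw a uniform subset $J\subset\{k_1+2,\dots,d\}$ of size $k_2$.
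- For $j\in J$, draw $\beta_j$ uniformly from $[A,A+1]$.

On $\{-1,0,1\}^J$, define $S(x)=\sum_{j\in J}\beta_j|x_j|$ and the product probability $\pi_\beta(x)=e^{-S(x)}/\mathcal Z$. The mean $\bar S$ of $S$ under $\pi_\beta$ is at most $2(A+1)e^{-A}k_2$, and $\log\mathcal Z\le2e^{-A}k_2$.

By Markov's inequality and the pigeonhole principle, there is an integer $h\in[2,2\bar S+2]$ such that
$$\pi_\beta(h-2\le S<h-1)\ge c/L.\tag{4.18}$$
Take the smallest such $h$. For large $A$ we have $h+\log\mathcal Z\le\zeta L$. In case (a), this quantity is $o(L)$.

For $\ell\in[\ell_1,2L]$, define
$$\sigma_1=\frac1a,\qquad\sigma_j=\frac\ell{\lambda_j}\ \ (2\le j\le k_1+1),\qquad\sigma_j=\frac{\ell+\frac12\log(\beta_j/h)}{\log2\pi}\ \ (j\in J),$$
and $\sigma_j=\infty$ otherwise. The sum $\sum_{j\ge2}\sigma_j^{-1}$ is at most $(1-\zeta+o(1))(s-a)$ in case (a). It is at most $(1-3\zeta+o(1))(s-a)/(1-\zeta/2)$ in case (b). Hence $\sigma\in\Sigma_d(a,s)$.

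For $j\in J$, we have $y_j(\pm1)=\beta_j/h$ and $y_j(\pm2)>1$. With $B=\prod_{j\le k_1+1}B_j$, the weights are therefore supported on $B\times\{-1,0,1\}^J$, where
$$w_l=\Big(1-\sum_{j\le k_1+1}y_j(l_j)-S(l_J)/h\Big)_+.\tag{4.19}$$

In particular, $N\le|B|e^h\mathcal Z$. Together with (4.3), this shows that $\log U_\varepsilon^2$ at $\ell=\ell_1$ is at least $\zeta b_1L-o(L)$ in case (a), and at least $\zeta L-o(L)$ in case (b). It is negative at $\ell=2L$. Choose the smallest $\ell\in[\ell_1,2L]$ with $U_\varepsilon(\sigma,e^\ell)=u$.

*Correlations.* By (4.18), at least $ce^h\mathcal Z/L$ points $x$ satisfy $S(x)<h-1$. By Lemma 4.7, a fraction at least $L^{-C}$ of $B$ satisfies
$$y_j(l_j)\le\frac1{2h(k_1+1)}\quad\text{for all }j\le k_1+1 .$$
Here the first bound of that lemma is used for $j=1$, and (4.14) for the other coordinates. On the product of these two sets, $w_l\ge1/(2h)$. Thus $\|w\|^2\ge L^{-C}|B|e^h\mathcal Z$.

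On the other hand, (4.19) gives $w_l^2\le e^{h-S(l_J)}$. Consequently,
$$w_l^2/\|w\|^2\le L^C\,(\mathrm{Unif}_B\otimes\pi_\beta)(l).$$
So $\operatorname{cor}(w,w')$ is at most $L^C$ times the Hellinger affinity of two product measures on $\mathbb Z^d$.

By (4.13), the coordinates $2,\dots,k_1+1$ contribute at most $C\exp(-\frac12\sum_j|Z_j-Z_j'|)$ to this affinity. A coordinate in $J\triangle J'$ contributes at most $(1+2e^{-A-1})^{-1/2}$. A coordinate in $J\cap J'$ contributes at most $e^{-c(\beta_j-\beta_j')^2}$, because $\log(1+2e^{-\beta})$ is strongly convex on $[A,A+1]$. Therefore
$$\operatorname{cor}(w,w')\le L^Ce^{-c\mathcal D},\qquad\mathcal D=\sum_j|Z_j-Z_j'|+|J\triangle J'|+\sum_{j\in J\cap J'}(\beta_j-\beta_j')^2 .$$
Take $R=\lceil C_1\log(H+L)\rceil$ with $C_1$ large. Then $H\operatorname{cor}(w,w')\to0$ uniformly on the event $\mathcal D>R$.

*Small-ball probability.* Since $H/d_2\ge\frac12\log L$, we have $R=O(H/d_2)$, and so $d_2\log R=o(H)$.

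If $k_2>0$, we also have $R=o(k_2)$ and $R\log d=o(H)$. Indeed, for $d\le L^2$ we have $R=O(\log L)$ and $H\ge cL$. For $d>L^2$ we have $R=o(L)$, $k_2\ge cL$ and $H\ge cL\log d$.

At most $(d+1)^R$ sets $J$ satisfy $|J\triangle J'|\le R$, and each has at least $k_2-R$ elements in common with $J'$. The volume formulas for $\ell_1$ balls and Euclidean balls give
$$\mathbf P(\mathcal D\le R)\le\frac{(2R)^{k_1}}{k_1!\,(\zeta\Lambda)^{k_1}}\cdot\frac{(d+1)^R}{\binom{d-k_1-1}{k_2}}\cdot\Big(\frac{CR}{k_2}\Big)^{(k_2-R)/2},$$
where the last two factors are omitted if $k_2=0$.

The first factor is at most $(CR/L)^{k_1}$. The binomial coefficient is at least $(d/d_2)^{k_2}$ in both cases. Hence
$$-\log\mathbf P(\mathcal D\le R)\ge k_1\log L+k_2\log(d/d_2)+\tfrac12k_2\log L-o(H)\ge(1-4\zeta-o(1))H .$$
Since $4\zeta<\delta^2$, the event $\mathcal D\le R$ contributes $o(1)$ to the expectation in (4.12). Its complement contributes at most $1+o(1)$. Lemma 4.6 completes the proof of Theorem 3.3. □

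## References

[1] Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022), Adaptive test of independence based on HSIC measures, *Annals of Statistics* **50**, 858–879.

[2] Canfield, E. R., Erdős, P. and Pomerance, C. (1983), On a problem of Oppenheim concerning "factorisatio numerorum", *Journal of Number Theory* **17**, 1–28.

[3] Ermakov, M. S. (1991), Minimax detection of a signal in Gaussian white noise, *Theory of Probability and Its Applications* **35**, 667–679.

[4] Ingster, Yu. I. and Stepanova, N. (2011), Estimation and detection of functions from anisotropic Sobolev classes, *Electronic Journal of Statistics* **5**, 484–506.

[5] Ingster, Yu. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Lecture Notes in Statistics **169**, Springer, New York.

[6] Ingster, Yu. I. and Suslina, I. A. (2010), Adaptive detection of a high-variable function, *Journal of Mathematical Sciences* **167**, 522–530.

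[7] Ingster, Yu. I. and Suslina, I. A. (2013), Detection of a sparse-variable function, *Zapiski Nauchnykh Seminarov POMI* **420**, 103–126.

[8] Ji, P. and Nussbaum, M. (2017), Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing, *Electronic Journal of Statistics* **11**, 4515–4562.

[9] Laurent, B. and Massart, P. (2000), Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics* **28**, 1302–1338.

[10] Raghavan, P. and Thompson, C. D. (1987), Randomized rounding: a technique for provably good algorithms and algorithmic proofs, *Combinatorica* **7**, 365–374.

[11] Spokoiny, V. G. (1996), Adaptive hypothesis testing using wavelets, *Annals of Statistics* **24**, 2477–2498.
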